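# What lag does a Bayesian Markov model learn from shotgun reads?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian embedded autoregressive (BEAR) model of Amin, Weinstein and Marks is fit directly to sequencing reads, with a lag chosen by marginal likelihood. We ask what determines this lag when the genome grows along with the data. For error-free reads of geometric length, at coverages where the reads determine the genome, we show that the marginal likelihood acts as an information criterion with a penalty linear in the lag. For a random genome of length $G$ we find the selected lag at every polynomial depth, through a formula that interpolates between the Shannon and collision entropies. At subpolynomial coverage it is asymptotically at most half the true lag, and recovering the true lag takes about $G^2$ sequenced nucleotides. For uniform letters we locate the selected lag to within two consecutive integers, and show that no model of that lag approximates the read distribution unless reads far outnumber genome positions. We also find a sharp depth threshold for the BEAR two-sample test. Below it, the test declares two metagenomes identical whenever they share a fixed fraction of their sequence, however small.

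## 1 Introduction

Generative models of raw sequencing reads make it possible to do statistics on genomes without first assembling them. Amin, Weinstein and Marks [1] introduced BEAR models for this purpose. They proved consistency of lag selection, density estimation and hypothesis testing as the number of reads tends to infinity with the read distribution fixed.

Their experiments contain two observations that this theory does not explain. First, the lags selected on read data all lie between 13 and 18, well below the kmer lengths used by assemblers. Second, their two-sample test, integrated over lags, accepted that real and simulated plant reads had the same distribution, although scores of individual reads revealed clear differences. In a sequencing experiment, the amount of data is a moderate multiple of the genome length, so the genome should not be treated as fixed. This leads to our question: *which lag is selected from the reads of a large genome, and what can the model do at that lag?*

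In Section 2 we introduce a model of reads under which BEAR is well-specified. In Section 3 we determine the selected lag, identify the feature of the model that shortens it, and give a correction. In Section 4 we measure the resulting error in density estimation. In Section 5 we find the depth at which the two-sample test begins to work. Section 6 compares the predictions with published lags. Formal statements and proofs are in Sections A–F.

## 2 BEAR models of shotgun reads

Let $\mathcal B$ be the four-letter DNA alphabet, and let $\tilde{\mathcal B}$ also contain a stop symbol, written $\dashv$. A Markov model of lag $L$ draws each symbol given the previous $L$, with the sequence padded on the left by start symbols. Call this class $\mathcal M_L$. We study the *vanilla* BEAR model, which gives each context an independent Dirichlet$(\frac12,\dots,\frac12)$ prior. This is the model used in [1] to choose lags and to run two-sample tests on real data. Write
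$$\Lambda_L=-\log p(X\mid L),\qquad \hat L\in\operatorname*{argmin}_{L\ge1}\Lambda_L ,$$
where $p(X\mid L)$ is the marginal likelihood of the dataset $X$.

The genome $Z$ is a circular string of length $G$. A read starts at a uniform position. At each step it stops with probability $1/R$, and otherwise copies the next letter. Call its distribution $p^*$. We observe a Poisson number of reads with mean $N$, as in the Lander–Waterman model [8], and set
$$\lambda=N/G,\qquad T=NR,\qquad c=T/G.$$
These are the number of reads per position, the total length of the data, and the coverage.

Let $L^*$ be the least $L$ for which all $L$-mers of $Z$ are distinct. It is the true lag: $p^*\in\mathcal M_L$ exactly when $L\ge L^*$. We let $G\to\infty$ with
$$\log G\ll c\le G^{O(1)},\qquad \log G\ll R\le G^{o(1)},\qquad L^*\ll R. \tag{1}$$
Then with high probability (w.h.p.) every $(L^*+1)$-mer is observed, so the reads determine the genome. The failures described below are therefore not due to a lack of information.

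Our results involve the function
$$\phi(\lambda)=\mathbb E\log\frac{(2n+1)(2n+3)}{3},\qquad n\sim\text{Poisson}(\lambda). \tag{2}$$
The quantity inside the expectation is the negative log marginal probability of $n$ identical letters. The function $\phi$ is increasing and concave, with $\phi(0)=0$, $\phi'(0)=\log5$ and $\phi(\lambda)=2\log(1+\lambda)+O(1)$.

**Toy example** An informal calculation shows the two competing costs. Suppose an $L$-mer occurs twice in the genome, followed by different letters. About $2c$ reads reach this fork, and each pays $\log2$. A uniform random genome has about $\frac38G^24^{-L}$ forks, and raising the lag by one resolves three quarters of them. However, raising the lag also moves one letter of every read into a padded context. When $N\ll G$ that context is almost always new, so the letter costs $\log5$. The two costs balance at $4^L\approx0.24\,GR$, long before the last fork disappears at $4^L\asymp G^2$.

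**Related work** The closest results are Corollary 11 and Proposition 22 of [1], which treat a fixed $p^*$ and bounded lags. Order selection with the Krichevsky–Trofimov mixture [7] has been studied for a single long sequence from a fixed source [4, 14]. Ren et al. [12] study reads from a growing genome, but at fixed word length, in order to estimate the order of the chain that generated the genome. None of these works covers our setting, in which the lag grows and the model is learning the genome itself.

The value $L^*\approx2\log G/H_2$, with $H_2$ the collision entropy, is the known threshold for assembling a random genome [2, 10]. The exponents for repeated words in Lemma 9 are familiar from profiles of tries and suffix trees [5, 11], and we include a short proof of the version we need. Practical kmer selection for assembly uses a different objective [3]. The two-sample test follows the construction of Holmes et al. [6], and its failure here is related to Lindley's paradox [9].

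## 3 Lag selection

Let $F_L/G$ be the order-$L$ empirical entropy of the genome, that is, the entropy of the letter at a uniform position given the $L$ letters before it. Our first result does not require the genome to be random.

**Summary of Theorem 6** *W.h.p. $\hat L\le L^*$. Below $L^*$, the criterion $\Lambda_L$ consists of a fit term $(1+o(1))cF_L$, a penalty that grows by $(1+o(1))G\phi(\lambda)$ per unit of lag, and a remainder. The remainder is negligible for random genomes, and for every genome with $(L^*)^2\ll\min(c,R)$.*

The penalty is linear in $L$, although the model has of order $4^L$ parameters. When $N\ll G$ its slope is $N\log5$. Both terms are then proportional to the number of reads, so further sequencing does not shift their balance.

Now let the genome have i.i.d. letters with law $q$. Let $H_1$ be the Shannon entropy of $q$, and let $H_{1+u}=-u^{-1}\log\sum_bq_b^{1+u}$ be its Rényi entropies.

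**Summary of Theorem 10** *If $c=G^{\gamma+o(1)}$ with $0\le\gamma\le1$, then in probability*
$$\frac{\hat L}{\log G}\to\ell(\gamma):=\inf_{0<u\le1}\frac{u+\gamma}{u\,H_{1+u}}. \tag{3}$$
*If $\gamma>1$, then $\hat L=L^*$ w.h.p.*

We have $\ell(0)=1/H_1$ and $\ell(1)=2/H_2$, with $\ell(\gamma)<2/H_2$ for $\gamma<1$. At subpolynomial coverage, therefore,
$$\hat L/L^*\to H_2/(2H_1)\le1/2.$$
Consistent lag selection begins at $T=G^{2+o(1)}$, whereas $T\gg G\log G$ suffices for assembly.

**Summary of Theorem 12** *For uniform letters and $c\le G^{1-\epsilon}$, w.h.p.*
$$\hat L=\lceil x+o(1)\rceil,\qquad x=\log_4\left(\frac{9\log2}{16}\cdot\frac{T}{\phi(\lambda)}\right). \tag{4}$$

For $N\ll G$ this gives $x=\log_4(0.242\ldots\times GR)+o(1)$, whatever the coverage. For $N\gtrsim G$ it gives $\log_4T-O(\log\log G)$, so the lag mostly reflects the size of the dataset.

The penalty comes from the padded contexts, and it can be removed.

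**Summary of Proposition 7** *Compare lags $L\le B$ using only the transitions that follow the first $B$ letters of each read, where $L^*\le B\ll R$. If $c\gg L^*\log G$, the smallest optimal lag is $L^*$ w.h.p.*

For random genomes this reduces the data needed from about $G^2$ nucleotides to any $T\gg G\log^2G$.

## 4 Density estimation

A lag below $L^*$ might still give a good approximation to $p^*$. At moderate depth it does not.

**Summary of Propositions 13–14** *In the setting of (4), if $N\ll G$, then w.h.p.*
$$\tfrac13\log5-o(1)\le\min_{p\in\mathcal M_{\hat L}}\mathrm{KL}(p^*\|p)\le\tfrac43\log5+o(1).$$
*If $N=O(G)$, the total variation distance from $p^*$ to $\mathcal M_{\hat L}$ is bounded away from zero. If $N/G\to\infty$, both errors tend to zero.*

So for $N\ll G$ the selected class misses the truth by roughly 0.54 to 2.15 nats per read, whatever the genome size, read length and coverage. The selected de Bruijn graph has on the order of one fork per read length. The lower bounds concern the whole class $\mathcal M_{\hat L}$. They therefore apply to every point estimate and posterior draw at that lag, whichever autoregressive model is embedded in the prior.

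## 5 Hypothesis testing

The BEAR two-sample test rejects equality when $\mathrm{BF}=p(X)p(X')/p(X,X')$ is large, where each marginal likelihood is integrated over lags. Consider two uniform random metagenomes of length $G$ that share a fixed fraction $s\in(0,1)$ of their sequence and are otherwise independent. Each is sequenced with $N$ reads on average. The total variation distance between their read distributions tends to $1-s$.

**Summary of Theorem 16** *Suppose $c\le G^{1/2}$, and let*
$$\lambda^*=\frac{s}{1-s}\cdot\frac{\log R\,\log\log R}{2(\log2)^2}. \tag{5}$$
*If $N\le(1-\epsilon)\lambda^*G$, then $\log\mathrm{BF}\lesssim-G\log c$ w.h.p. If $N\ge(1+\epsilon)\lambda^*G$, then $\log\mathrm{BF}\gtrsim N$ w.h.p.*

In particular, the test accepts the null whenever coverage is below read length, even if 99% of each metagenome is absent from the other. The reason is that the two kinds of evidence scale differently. A read contributes at most $\log2$ to the true log likelihood ratio against the null. Every shared kmer contributes about $2\log c$ in favor of the null, because the alternative must learn its transition twice.

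## 6 Comparison with published results

Real data have sequencing errors, long repeats and nearly fixed read lengths, so they fall outside our assumptions. As an illustration only, we evaluate (4) on the whole genome read datasets of [1, Tables S1 and S4]. For *A. thaliana* we take $G\approx2.4\times10^8$, counting both strands. For YSD1 we use the reported coverage of about 1000.

| Dataset | $T$ | $R$ | $2\log_4G$ | $\lceil x\rceil$ | Reported lag |
|---|---|---|---|---|---|
| YSD1 | $1.5\times10^8$ | 150 | 17 | 12 | 13 |
| *A. th.* 1 | $3.2\times10^9$ | 100 | 28 | 17 | 17 |
| *A. th.* 2 | $2.5\times10^9$ | 100 | 28 | 17 | 17 |
| *A. th.* 3 | $6.8\times10^9$ | 100 | 28 | 17 | 18 |

The formula has no fitted parameter and is within one of each reported lag.

## 7 Discussion

A short selected lag is not evidence that a short context describes the reads well. For large random genomes, the lag is set by the cost of padding, and a constant error per read persists over a wide range of depths. Similarly, a small two-sample Bayes factor can mean only that two samples have some sequence in common.

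We have not treated sequencing errors, bounded coverage, or joint optimization of the lag and an embedded autoregressive model. We have also not decided whether $\hat L=L^*$ inside the window $c=G^{1+o(1)}$.

## A Theory introduction

Section B studies a single context. Section C expands the marginal likelihood for a fixed genome, by comparing it with a score in which contexts are labeled by genome position. Sections D–F apply the expansion to random genomes.

### A.1 Notation

To cover pooled samples, we allow a genome to consist of up to three circular chromosomes, each of length $\asymp G$ and with weight 1 or 2. Let $G'$ be the total length and $w_i$ the weight at position $i$. A *simple* genome has one chromosome, of length $G$ and weight 1.

Put $\tau=1/R$ and $\beta=1-\tau$. For each position $t$ and each $m\ge0$, the data contain an independent Poisson$(w_t\lambda\beta^m\tau)$ number of reads $Z_t\cdots Z_{t+m-1}\dashv$. Given their total number, the reads are i.i.d. from a distribution $p^*$.

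**Condition 1.** *The relations (1) hold, with $c=\lambda R$.*

We assume this throughout. For random genomes, the requirement on $L^*$ holds w.h.p. by Lemma 9. In statements that hold w.h.p., the $o(\cdot)$ and $O(\cdot)$ terms are uniform over the indicated lags. Set
$$\Phi=\sum_i\phi(w_i\lambda)\asymp G\log(1+\lambda),$$
so that $\Phi=G^{1+o(1)}$ and $\Phi\lesssim cG/R$.

For a nonnegative vector $y$, let $|y|=\sum_by_b$ and
$$\mathcal H(y)=\sum_by_b\log\frac{|y|}{y_b}=\min_v\sum_by_b\log\frac1{v_b},$$
where the minimum is over probability vectors. Thus $\mathcal H$ is homogeneous, superadditive and nondecreasing in each coordinate.

The length-$j$ context of position $i$ is $k_j(i)=Z_{i-j}\cdots Z_{i-1}$. For a word $k$ of length $j$, let $m_{k,b}$ be the total weight of the positions with context $k$ and letter $b$. Define $F_j=\sum_{|k|=j}\mathcal H(m_k)$. Call a position *repeated* if it shares its length-$j$ context with another position, and let $M_j$ count the repeated positions. Both sequences are nonincreasing and vanish for $j\ge L^*$. For $j<L^*$,
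$$2\log2\le F_j\lesssim M_j\le2L^*F_j. \tag{6}$$
The middle bound holds because $\mathcal H(m_k)\le|m_k|\log4$ and unrepeated contexts contribute zero. For the others, let $W_j$ count distinct $j$-mers. A context followed by $d$ different letters contributes at least $d\log d\ge2(d-1)\log2$, so $F_j\ge2\log2\,(W_{j+1}-W_j)$. Now use $W_{L^*-1}<W_{L^*}=G'$, the bound $M_j\le2(G'-W_j)$, and monotonicity.

## B A single context

A context with count vector $n\in\mathbb N^{\tilde{\mathcal B}}$ contributes
$$\psi(n)=-\log\left[\frac{\Gamma(5/2)}{\Gamma(5/2+|n|)}\prod_b\frac{\Gamma(1/2+n_b)}{\Gamma(1/2)}\right]$$
to $\Lambda_L$. Let $\kappa=\psi-\mathcal H$. Then $\kappa\ge0$ and $\kappa(0)=0$. Stirling's formula gives the Krichevsky–Trofimov estimate
$$\kappa(n)=2\log(1+|n|)+O(1)\quad\text{uniformly in }n. \tag{7}$$
For a probability vector $v$ whose support contains that of $n$, define
$$\xi_v(n)=\sum_bn_b\log\frac{n_b}{|n|v_b}\ge0,\qquad \rho_v(n)=\psi(n)+\sum_bn_b\log v_b=\kappa(n)-\xi_v(n).$$

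**Lemma 2.** *Let $n$ have independent Poisson coordinates with mean vector $\mu v$. Uniformly in $v$ and $\mu$,*
$$0\le\mathbb E\rho_v=2\log(1+\mu)+O(1),\qquad \mathbb E|\rho_v|\lesssim\log(1+\mu),\qquad \mathbb P(\xi_v>t)\lesssim(1+\mu)^2e^{-t}.$$

*Proof.* Given $|n|$, regard $n$ as the counts of an i.i.d. sequence from $v$. Then $e^{-\rho_v}$ is the ratio of its marginal probability to its true probability, so it has conditional mean at most 1. Jensen's inequality gives $\mathbb E\rho_v\ge0$. By (7), $e^{\xi_v}\lesssim(1+|n|)^2e^{-\rho_v}$, and Markov's inequality gives the tail bound.

Bounding KL divergence by chi-squared divergence gives $\mathbb E[\xi_v\mid|n|]\le4$. Since $\xi_v(0)=0$, we get $\mathbb E\xi_v\le4\min(1,\mu)$. Finally, Jensen's inequality and $\mathbb E(1+|n|)^{-1}\le1/\mu$ give
$$\log\max(1,\mu)\le\mathbb E\log(1+|n|)\le\log(1+\mu).$$
The remaining claims follow from (7) and $\kappa(0)=0$. □

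Let $r(\mu)=\mathbb E\rho_\nu(n)$, where $\nu$ puts mass $\beta$ on one letter and mass $\tau$ on the stop symbol.

**Lemma 3.** *If $\theta\to1$ and $w\in\{1,2\}$, then*
$$r(\theta w\lambda)=(1+o(1))\phi(w\lambda),\qquad r(\theta wc)-r(\beta\theta wc)=o(\phi(\lambda)).$$

*Proof.* By passing to subsequences, we may assume that $\lambda\to\infty$ or that $\lambda$ is bounded. In the first case both claims follow from Lemma 2. Suppose $\lambda$ is bounded, so that $\phi(\lambda)\asymp\lambda$.

Given $|n|=m$, with probability at least $1-m\tau$ there is no stop, and then $\psi(n)=\log[(2m+1)(2m+3)/3]$. Always $0\le\psi(n)\lesssim m$. Hence, for bounded $\mu$,
$$|r(\mu)-\phi(\mu)|\lesssim\tau\,\mathbb E|n|^2+\mu\mathcal H(\nu)=o(\mu).$$
Since $\phi$ is Lipschitz, this proves the first claim.

For the second, differentiating the Poisson expectation gives $r'(\mu)=\mathbb E\,\mathrm{KL}(\nu\|\hat v)$, where $\hat v_b=(n_b+\frac12)/(|n|+\frac52)$. Let $a$ and $z$ be the independent letter and stop counts. Then
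$$0\le r'(\mu)\le\mathbb E\frac{z+2}{a+1/2}+\tau\,\mathbb E\log(2|n|+5)\le\frac{2(\tau\mu+2)}{\beta\mu}+\tau\log(2\mu+5).$$
This is $o(1)$ for $\mu\asymp c$, because $c\to\infty$ and $\log c=o(R)$. The two arguments of $r$ differ by $O(\lambda)$. □

## C The marginal likelihood for a fixed genome

Let $n_{i,j}$ be the count vector of the $(j+1)$-th symbols of the reads starting at $i-j$. It has independent Poisson coordinates with mean vector $w_i\lambda\beta^j\nu_i$, where $\nu_i$ puts mass $\beta$ on $Z_i$ and mass $\tau$ on $\dashv$. Put $n_{i,\ge L}=\sum_{j\ge L}n_{i,j}$. For a word $k$, define $n_{k,j}$ and $n_{k,\ge L}$ by summing over the positions with context $k$. Separating padded from unpadded contexts gives
$$\Lambda_L=\sum_{j<L}\sum_{|k|=j}\psi(n_{k,j})+\sum_{|k|=L}\psi(n_{k,\ge L}).$$

Under $p^*$, the symbol after a prefix $k$ has law $v^k$, with $v^k_b=\beta m_{k,b}/|m_k|$ for letters and $v^k_\dashv=\tau$. Define
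$$S_j=\sum_{|k|=j}\rho_{v^k}(n_{k,j}),\qquad S'_j=\sum_i\rho_{\nu_i}(n_{i,j}),\qquad I_L=\sum_i\rho_{\nu_i}(n_{i,\ge L}),$$
$$U_j=\sum_{|k|=j}\sum_{b\in\mathcal B}(n_{k,j})_b\log\frac{|m_k|}{m_{k,b}},\qquad C_{L,B}=\sum_{|k|=L}\psi(n_{k,\ge B})-\sum_i\psi(n_{i,\ge B}).$$
The true log likelihood of the $(j+1)$-th symbols is $\sum_{i,b}(n_{i,j})_b\log\nu_{i,b}-U_j$. This gives the exact identity
$$D_L:=\Lambda_L+\log p^*(X)=\sum_{j<L}S_j+I_L+C_{L,L}-\sum_{j\ge L}U_j. \tag{8}$$
We first study $P_L=\sum_{j<L}S'_j+I_L$, the score with contexts labeled by position.

**Lemma 4.** *W.h.p., for all $L\le L^*$,*
$$S'_L=(1+o(1))\Phi,\qquad I_L=(2+o(1))G'\log c,\qquad P_{L+1}-P_L=(1+o(1))\Phi,$$
*and $P_L>P_{L^*}$ for all $L>L^*$.*

*Proof.* Let $\bar R=\lceil R\log^2G\rceil$. The vectors $n_{i,j}$ with $j>\bar R$ have expected total size at most $2cG'\beta^{\bar R}\to0$. We may therefore replace them by mutually independent copies, since w.h.p. both the originals and the copies all vanish. After this change, $n_{i,\ge L}$ has independent Poisson coordinates with mean vector $w_ic\beta^L\nu_i$. Vectors at positions more than $\bar R$ apart, or on different chromosomes, are independent.

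By (7) and Lemma 2, each summand of $S'_L$ or $I_L$ has second moment $O(\log^2G)$. Each sum thus has variance $O(G\bar R\log^2G)=G^{1+o(1)}$. By Chebyshev's inequality and a union bound, w.h.p. all these sums with $L\le\bar R+1$ are within $G^{2/3}=o(\Phi)$ of their means. Beyond $\bar R+1$, the score $P_L$ is constant.

Choose $L_1=\lfloor\epsilon_GR\rfloor$, with $\epsilon_G\to0$ so slowly that $L^*=o(L_1)$ and $\log G=o(\epsilon_G\min(c,R))$. Lemmas 2 and 3 give the three displayed estimates for all $L\le L_1$. In particular $P_L$ increases on this range. For $L>L_1$, since $r\ge0$,
$$P_L-P_{L^*}\ge(1-o(1))(L_1-L^*)\Phi-O(G\log G)-O(\bar RG^{2/3}).$$
This is positive, because $L_1\Phi\gtrsim\epsilon_GG\min(c,R)\gg G\log G$. □

**Lemma 5.** *Let $B_0=o(R)$. W.h.p., for all $L\le B\le B_0$,*
$$C_{L,B}=(1+o(1))cF_L+O(M_L\log G).$$

*Proof.* Make the replacement from Lemma 4. Since $c\gg\log G$, Chernoff's bound and Lemma 2 show that w.h.p. the following hold for all $i$ and all $B\le B_0$. The vector $n_i:=n_{i,\ge B}$ has letter count $(1+o(1))w_ic$, total count at most $3c$, and $\xi_{\nu_i}(n_i)=O(\log G)$.

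For a count vector $n$ with letter part $n_{\mathcal B}$, with $a$ letters and $z$ stops, the chain rule for entropy gives
$$\psi(n)=\mathcal H(n_{\mathcal B})-a\log\beta-z\log\tau-\xi(a,z)+\kappa(n),$$
where $\xi=\xi_{(\beta,\tau)}$. The function $\xi$ is nonnegative, convex and homogeneous, hence subadditive.

Let $J$ be the set of positions with context $k$. If $|J|=1$, this context contributes nothing to $C_{L,B}$. Otherwise consider $\psi(\sum_Jn_i)-\sum_J\psi(n_i)$. The linear terms cancel, and the $\xi$ and $\kappa$ terms total $O(|J|\log G)$. Each $n_i$ involves only one letter, so what remains is $\mathcal H((\sum_Jn_i)_{\mathcal B})$. By monotonicity and homogeneity, this equals $(1+o(1))c\mathcal H(m_k)$. Sum over $k$. □

**Theorem 6.** *There is a sequence $\eta$, with $\eta=o(c)$ and $\eta=G^{o(1)}$, such that w.h.p. $\hat L\le L^*$ and, for all $L\le L^*$,*
$$\Lambda_L-\Lambda_{L^*}=P_L-P_{L^*}+(1+o(1))cF_L+O(\eta M_L),$$
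*where $P_{L+1}-P_L=(1+o(1))\Phi$. If $(L^*)^2=o(\min(c,R))$, the term $O(\eta M_L)$ can be omitted.*

*Proof.* By (8),
$$\Lambda_L-\Lambda_{L^*}=P_L-P_{L^*}+C_{L,L}-\sum_{j\ge L}U_j-\sum_{j\ge L}(S_j-S'_j).$$
For $L\ge L^*$ the last three terms vanish, so Lemma 4 gives $\hat L\le L^*$.

We have $U_j\ge0$ and $\mathbb EU_j=\lambda\beta^{j+1}F_j$. In $S_j-S'_j$, the unrepeated positions cancel exactly. For $|k|=j$, the vector $n_{k,j}$ is Poisson with mean $\lambda\beta^j|m_k|v^k$. Lemma 2 and subadditivity of $\log(1+\cdot)$ therefore give
$$\mathbb E|S_j-S'_j|\lesssim M_j\log(1+\lambda). \tag{9}$$
Choose $\omega\to\infty$ with $\omega L^*=o(R)$. By Markov's inequality, w.h.p.
$$\sum_{j<L^*}\frac{U_j}{F_j}\le\omega L^*\lambda=o(c),\qquad \sum_{j<L^*}\frac{|S_j-S'_j|}{M_j}\le\omega L^*\log(1+\lambda).$$
Since $F_j$ and $M_j$ are nonincreasing, it follows that for every $L$,
$$\sum_{j\ge L}U_j=o(c)F_L,\qquad \sum_{j\ge L}|S_j-S'_j|\le\omega L^*\log(1+\lambda)M_L. \tag{10}$$
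Together with Lemma 5, this proves the expansion with $\eta=\log G+\omega L^*\log(1+\lambda)$.

For the last claim, choose $\omega$ with $\omega(L^*)^2=o(R)$. Since $L^*\gtrsim\log G$, we get $\eta L^*=o(c)$. Now apply (6). □

**Proposition 7.** *Suppose $L^*\le B=o(R)$ and $L^*\log G=o(c)$. W.h.p. the smallest minimizer over $L\le B$ of $\sum_{|k|=L}\psi(n_{k,\ge B})$ is $L^*$.*

*Proof.* The criterion equals $C_{L,B}$ plus a term independent of $L$. For $L\ge L^*$ we have $C_{L,B}=0$. For $L<L^*$, Lemma 5 and (6) give $C_{L,B}=(1+o(1))cF_L>0$. □

## D Lag selection for random genomes

From now on the genome has i.i.d. letters with a fixed law $q$ satisfying $q_{\max}<1$. Lemmas 8, 9 and 11 concern lags $L=O(\log G)$.

**Lemma 8.** *W.h.p. $M_L\lesssim F_L+\log G$ for all such $L$. Also, $\mathrm{Var}\,F_L$ and $\mathrm{Var}\,M_L$ are $O(\log^5G)\,\mathbb EM_L$.*

*Proof.* Cut each chromosome open and reveal the letters in order, ignoring the first $L$ positions of each. Call a position a *return* if its context appeared at an earlier position. Call it a *switch* if, in addition, its letter differs from the letter at the most recent such position. Let there be $Q$ returns and $V$ switches.

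Whether a position is a return is known before its letter is revealed. A return is then a switch with conditional probability at least $\delta=1-q_{\max}$. Hence $\mathbb Ee^{\delta Q/2-V}\le1$, and $\delta Q/2\le V+\log G$ with probability at least $1-1/G$. Moreover $M_L\le2Q+O(L)$, and
$$V\le2\sum_k\left(|m_k|-\max_bm_{k,b}\right)\le2F_L.$$
A union bound over $L$ proves the first claim.

The Efron–Stein inequality [13] states that $\mathrm{Var}f(Z)\le\frac12\sum_t\mathbb E(f(Z)-f(Z^{(t)}))^2$, where $Z^{(t)}$ has letter $t$ resampled. Resampling changes the context or letter of at most $L+1$ positions. Remove these from the counts one at a time, then insert their new versions. Each step changes $F_L$ and $M_L$ by $O(\log G)$. It changes neither unless that position is repeated in $Z$ or in $Z^{(t)}$. Both variances are therefore $O(L^3\log^2G)\,\mathbb EM_L$. □

Write $\Psi(u)=uH_{1+u}$. This function is concave, with $\Psi'(0)=H_1$. Set
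$$e(\ell)=\min_{0\le u\le1}\,[1+u-\ell\Psi(u)].$$

**Lemma 9.** *Let $L=\lceil\ell\log G\rceil$ with $\ell>0$ fixed. The following hold w.h.p.*

1. *If $\ell<1/H_1$, then $M_L=(1-o(1))G'$.*
2. *If $e(\ell)>0$, then $M_L=G^{e(\ell)+o(1)}$.*
3. *If $e(\ell)<0$, then $M_L=0$.*

*In particular, $L^*/\log G\to2/H_2$ in probability.*

*Proof.* Suppose $\ell<1/H_1$. By the law of large numbers, for some $\epsilon>0$, w.h.p. all but $o(G)$ positions have a context of probability at least $G^{-1+\epsilon}$. There are at most $G^{1-\epsilon}$ such words. This proves part 1, and also part 2 for these $\ell$, where $e(\ell)=1$.

Now let $\ell\ge1/H_1$, and let $u$ attain $e=e(\ell)$. Given that a window spells $k$, some disjoint window matches it with probability at most $\min(1,G'q(k))\le(G'q(k))^u$. Two overlapping windows match with probability at most $q_{\max}^L$, as one sees by revealing letters from left to right. Since $q_{\max}^{1+u}\le e^{-\Psi(u)}$,
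$$\mathbb EM_L\lesssim G^{e}+LG^{e/(1+u)}.$$
This proves part 3 and the upper bound in part 2.

For the lower bound, put $y=1-\ell\Psi'(u)$. By optimality, either $y=0$, or $u=1$ and $y<0$. The law $\tilde q_b\propto q_b^{1+u}$ has entropy $(1+u)\Psi'(u)-\Psi(u)$. A type class approximating $\tilde q$ therefore contains $G^{e-(1+u)y+o(1)}$ words of length $L$, each of probability $G^{y-1+o(1)}$. Among $\asymp G/L$ disjoint windows, each such word occurs at least twice with probability $G^{2y+o(1)}$. Hence
$$\mathbb EM_L\ge G^{e+(1-u)y+o(1)}=G^{e+o(1)}.$$
Lemma 8 and Chebyshev's inequality complete part 2.

Finally, $\Psi(u)/(1+u)=-\log\|q\|_{1+u}$ is increasing in $u$. So $e(\ell)$ changes sign at $\ell=2/H_2$. □

We can now apply Theorem 6 conditionally on the genome. By Lemma 8, $\eta M_L=o(c)F_L+o(\Phi)$. Thus w.h.p., for all $L\le L^*$,
$$\Lambda_L-\Lambda_{L^*}=P_L-P_{L^*}+(1+o(1))cF_L+o(\Phi). \tag{11}$$

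**Theorem 10.** *Let the genome be simple, and suppose $\log c/\log G\to\gamma$. If $\gamma\le1$, then (3) holds in probability. If $\gamma>1$, then $\hat L=L^*$ w.h.p.*

*Proof.* Since $\Lambda_{\hat L}\le\Lambda_{L^*}$, equation (11) gives
$$F_{\hat L}\lesssim\Phi\log G/c.$$
The right side is both $G^{1-\gamma+o(1)}$ and $o(G)$. If $\gamma>1$ it tends to zero, and (6) forces $\hat L=L^*$.

Let $\gamma\le1$. By Lemma 8, $M_{\hat L}\le G^{1-\gamma+o(1)}$ and $M_{\hat L}=o(G)$. Fix $\ell<\ell(\gamma)$. If $\gamma>0$, then $e(\ell)>1-\gamma$. If $\gamma=0$, then $\ell<1/H_1$. In both cases Lemma 9 gives $M_{\lceil\ell\log G\rceil}>M_{\hat L}$, so $\hat L>\ell\log G$.

For $\gamma=1$, the matching upper bound is $\hat L\le L^*$. For $\gamma<1$, note that $\ell(\gamma)\le(1+\gamma)/H_2$. Fix $\ell\in(\ell(\gamma),2/H_2)$ and put $L=\lceil\ell\log G\rceil$. Then $0<e(\ell)<1-\gamma$, so $cF_L\lesssim cM_L=o(\Phi)$. By (11), $\Lambda_{L'}-\Lambda_L\ge(1-o(1))\Phi$ whenever $L<L'\le L^*$. Hence $\hat L\le L$. □

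In the rest of the paper the letters are uniform.

**Lemma 11.** *We have $\mathbb EM_L\le(G')^24^{-L}$. For a simple genome,*
$$\mathbb EF_L=\tfrac34(\log2)\,G^24^{-L}\left(1+O(G4^{-L}+L^2/G)\right).$$

*Proof.* Two distinct positions have the same context with probability $4^{-L}$. They have the same context and different letters with probability $\frac344^{-L}$. This remains true for overlapping windows, since from left to right each comparison involves a fresh letter. The bound on $\mathbb EM_L$ follows.

Let $d_k$ count the unordered pairs of positions with context $k$ and different letters. If $|m_k|\le2$, then $\mathcal H(m_k)=2d_k\log2$. In general the difference is $O\big(\binom{|m_k|}3\big)$. If one of three windows is disjoint from the other two, all three match with probability $4^{-2L}$. There are $O(GL^2)$ other triples, each matching with probability at most $4^{-L}$. Therefore
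$$\mathbb EF_L=2\log2\cdot\tfrac34\tbinom G24^{-L}+O(G^34^{-2L}+GL^24^{-L}).\qquad\square$$

**Theorem 12.** *Let the genome be simple, suppose $c\le G^{1-\epsilon}$ for a fixed $\epsilon>0$, and define $x$ by (4). For every $\epsilon'>0$, w.h.p.*
$$\lceil x-\epsilon'\rceil\le\hat L\le\lceil x+\epsilon'\rceil.$$

*Proof.* Put $\delta=\sqrt{\log G/R}$, $L_-=\lceil\log_4(G/\delta)\rceil$ and $L_+=\lceil x\rceil+1$. Since $4^x\gtrsim GR$, we have $x-L_-\to\infty$. On $[L_-,L_+]$ we have $G4^{-L}\le\delta$ and $G^24^{-L}\ge G^{\epsilon-o(1)}$. Lemmas 8 and 11, with Chebyshev's inequality, show that w.h.p. on this whole range
$$\frac{cF_L}{\Phi}=(1+o(1))\,\frac43\,4^{x-L}. \tag{12}$$
In particular $L_+<L^*$.

If $L<L_-$, then $cF_L\ge cF_{L_-}\gtrsim cG\delta$, whereas $\Phi L^*\lesssim cG\delta^2$. So $\Lambda_L>\Lambda_{L^*}$ by (11). If $L_+<L\le L^*$, then
$$\Lambda_L-\Lambda_{L_+}\ge(1-o(1))\Phi-(1+o(1))cF_{L_+}\ge(\tfrac23-o(1))\Phi.$$
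Hence $\hat L\in[L_-,L_+]$. For $L_-\le L<L_+$, equations (11) and (12) give
$$\frac{\Lambda_{L+1}-\Lambda_L}{\Phi}=1+o(1)-(1+o(1))4^{x-L}.$$
This is negative for $L\le x-\epsilon'$ and positive for $L\ge x+\epsilon'$. □

## E Density estimation

**Proposition 13.** *In the setting of Theorem 12, w.h.p.*
$$\min_{p\in\mathcal M_{\hat L}}\mathrm{KL}(p^*\|p)=(1+o(1))\,\frac43\,4^{x-\hat L}\,\frac{\phi(\lambda)}\lambda.$$

*Proof.* The best model of lag $L$ has transition probabilities proportional to the expected counts. It therefore uses $v^k$ at each context $k$, padded or not. For $j<L$ it predicts the $(j+1)$-th symbol as $p^*$ does. For $j\ge L$ its expected excess log loss on that symbol is $\beta^{j+1}(F_L-F_j)/G$. Since $0\le F_j\le F_L$, with $F_j=0$ for $j\ge L^*$, the total lies between $\beta^{L^*+1}RF_L/G$ and $RF_L/G$. Now apply (12) at $\hat L$. □

The KL statements of Section 4 follow, because $\phi(\lambda)/\lambda$ tends to $\log5$ at zero and to 0 at infinity. Pinsker's inequality gives convergence in total variation when $\lambda\to\infty$.

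**Proposition 14.** *In the setting of Theorem 12, suppose $N=O(G)$. There is a constant $\delta_0>0$ such that w.h.p. $\|p^*-p\|_{\mathrm{TV}}\ge\delta_0$ for all $p\in\mathcal M_{\hat L}$.*

*Proof.* The classes are nested, so it suffices to consider $L=L_+$. Here $4^L\asymp GR$. We first find many forks spread around the genome.

Take $n\asymp G/R$ disjoint blocks of length $\lfloor R\rfloor$. Join two blocks if one contains a word $kb$ and the other contains $kb'$, with $|k|=L$ and $b\ne b'$. For two given blocks, let $Y$ count the pairs of locations where this occurs. Then $\mathbb EY\asymp R^24^{-L}\asymp1/n$.

Consider two different pairs of locations. If they have the same offset and lie within $L$ of each other, they are incompatible, since the mismatch of one falls inside the match of the other. If they have the same offset and lie further apart, their equality constraints involve disjoint letters. If their offsets differ, the constraints form two matchings with different shifts, whose union has no cycle. In the last two cases the $2L$ equalities hold with probability $4^{-2L}$. So $\mathbb EY(Y-1)\lesssim n^{-2}$, and each edge has probability $\asymp1/n$.

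Given one block, the others join it independently, each with probability $O(1/n)$. The graph therefore has $\asymp n$ edges and $O(n)$ paths of length two in expectation. Keep each edge with a small constant probability, and delete both edges of each surviving path. This leaves a matching of expected size $\gtrsim n$. Resampling a block changes the maximum matching size by at most one, so its variance is $O(n)$ by Efron–Stein. Thus w.h.p. there is a matching of size $\gtrsim n$.

Fix such a genome, and let $p\in\mathcal M_L$ have transition probabilities $v$. Call position $i$ *bad* if $v_{k_L(i),Z_i}\le\frac12$. At least one block of each matched pair contains a bad position. For each position $t$, let $d(t)\ge L^*$ be least such that $t+d(t)$ is bad. Then $d(t)\le3R$ for $\gtrsim G$ positions $t$.

The words $Z_t\cdots Z_{t+d(t)-1}$ begin with distinct $L^*$-mers, so none is a prefix of another. Let $A$ be the set of strings beginning with one of these words. Let $A'\subset A$ contain those that continue with the corresponding letter $Z_{t+d(t)}$. Then
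$$p^*(A)=\frac1G\sum_t\beta^{d(t)}\gtrsim1,\qquad p^*(A')=\beta p^*(A),\qquad p(A')\le\tfrac12p(A).$$
The function $\mathbb 1_{A'}-\frac12\mathbb 1_A$ takes values in $[-\frac12,\frac12]$. Comparing its two expectations gives $\|p^*-p\|_{\mathrm{TV}}\ge(\beta-\frac12)p^*(A)$. □

## F Hypothesis testing

**Lemma 15.** *For a weighted genome with uniform letters and $c\le G^{1/2}$, w.h.p.*
$$\min_LD_L=(1+o(1))\left(2G'\log c+\Phi\log_4c\right).$$

*Proof.* By Theorem 6 and Lemma 9, we may restrict to $L\le L^*\le3\log_4G$. Let $L_0=\lceil\log_4G\rceil$. Lemma 2 and Jensen's inequality give
$$\sum_{j<L_0}\mathbb E|S_j|\lesssim\sum_{j<L_0}4^j\log(1+2\lambda G'4^{-j})\lesssim G+\Phi.$$
By (9) and Lemma 11, the sum of $\mathbb E|S_j-S'_j|$ over $L_0\le j\le3\log_4G$ is $O(\Phi)$. Insert these bounds into (8), together with (10) and Lemmas 4, 5 and 8. Uniformly in $L\le L^*$,
$$D_L=(1+o(1))\left[2G'\log c+(L-L_0)_+\Phi+cF_L\right]+O_P(G+\Phi).$$
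The last term is negligible because $c\to\infty$.

For the upper bound, take $L=\min(L^*,L_0+\lceil\log_4c\rceil)$. There $cF_L=O_P(G)$ by Lemma 11.

For the lower bound, fix $\epsilon\in(0,1)$ and put $L_2=L_0+\lfloor(1-\epsilon)\log_4c\rfloor$. Apply Lemmas 8 and 11 to one chromosome, and use monotonicity of $\mathcal H$. For all $L\le L_2$ this gives, w.h.p.,
$$cF_L\ge cF_{L_2}\gtrsim Gc^\epsilon\gg G\log^2c\gtrsim\Phi\log c.$$
For $L>L_2$ we have $(L-L_0)\Phi\ge(1-\epsilon)\Phi\log_4c$. Let $\epsilon\to0$. □

Fix $s\in(0,1)$. Let $Z^0,Z^1,Z^2$ be independent uniform chromosomes, with $Z^0$ of length $\lfloor sG\rfloor$ and the others of length $G-\lfloor sG\rfloor$. Let $X$ and $X'$ be independent read sets from $\{Z^0,Z^1\}$ and $\{Z^0,Z^2\}$, with all weights 1. Assume that the prior on lags satisfies $-\log\pi(L)=o(G)$ uniformly over $L\le3\log_4G$. A fixed prior with polynomial or geometric tails is one example.

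**Theorem 16.** *Suppose $c\le G^{1/2}$, and put $g(\lambda)=2+[2\phi(\lambda)-\phi(2\lambda)]/\log4$. W.h.p.*
$$\frac{\log\mathrm{BF}}G=(1+o(1))\,2(1-s)\lambda\log2-(1+o(1))\,s\,g(\lambda)\log c. \tag{13}$$
*With $\lambda^*$ as in (5), it follows that w.h.p. $\log\mathrm{BF}\lesssim-G\log c$ if $\limsup\lambda/\lambda^*<1$, and $\log\mathrm{BF}\gtrsim N$ if $\liminf\lambda/\lambda^*>1$.*

*Proof.* Let $p_1$ and $p_2$ be the two read distributions. The pooled data come from the genome $\{Z^0,Z^1,Z^2\}$ with weights $2,1,1$, whose read distribution is $\bar p=(p_1+p_2)/2$. For each of the three datasets, $\hat L\le3\log_4G$ w.h.p. So each integrated log marginal likelihood equals $-\min_L\Lambda_L+o(G)$, and
$$\log\mathrm{BF}=\log\frac{p_1(X)p_2(X')}{\bar p(X)\bar p(X')}+\min_LD_L(X,X')-\min_LD_L(X)-\min_LD_L(X')+o(G).$$

Condition on the genomes. For one read from $p_1$, let $Y=\log(p_1/\bar p)$. Then $Y\le\log2$ and $\mathbb P(Y<-t)\le e^{-t}$, so $\mathbb EY^2=O(1)$. With probability $1-o(1)$ the read has at least $L^*$ letters, where $L^*$ refers to the pooled genome. In that case $Y=0$ if the read comes from $Z^0$, and $Y=\log2$ otherwise. By Cauchy–Schwarz, $\mathbb EY=(1-s)\log2+o(1)$. The same holds for $p_2$. The first term of $\log\mathrm{BF}$ has variance $O(N)$, so w.h.p. it equals $(1+o(1))\,2N(1-s)\log2$.

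Apply Lemma 15 to the three minima. The leading contributions of $Z^1$ and $Z^2$ cancel, and those of $Z^0$ leave
$$-sG\,g(\lambda)\log c+o\big(G(1+\phi(\lambda))\log c\big).$$
Concavity of $\phi$ gives $g\ge2$, and $g(\lambda)=\log_2(1+\lambda)+O(1)$. Thus $g\asymp1+\phi$, which proves (13).

It remains to compare the two leading terms in (13). Along subsequences with $\lambda$ bounded, the ratio of the first to the second tends to zero. When $\lambda\to\infty$, the ratio is
$$(1+o(1))\,\frac{2(1-s)(\log2)^2}{s}\cdot\frac{\lambda}{\log(R\lambda)\log\lambda}.$$
The last factor is increasing for $\lambda\ge e^2$. At $\lambda=\theta\lambda^*$, with $\theta>0$ fixed, the whole expression tends to $\theta$. Both conclusions follow. □
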